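# Parameterized Verification of RMW-Free Programs under Promising 2.0: Decidability with One Leader and Unbounded Promises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability under the promising semantics PS 2.0 is undecidable for two finite-state processes, and the known decidable cases bound the number of promises. We study parameterized programs, in which a fixed number of *leaders* run together with arbitrarily many identical *contributors*. Our programs may use relaxed accesses, release-acquire accesses and SC fences, but no read-modify-write (RMW) instructions. Promises, reservations and context switches are unbounded. For at most one leader, we show that the promises of the contributors can be eliminated, even for infinite-state threads. For threads given as finite automata, we show that reachability is PSPACE-complete without a leader, and decidable and $\mathbf F_{\omega^\omega}$-complete with one leader. Since two leaders give undecidability, this settles the problem for every number of leaders. Both bounds for one leader come from the fact that outstanding promises behave like a channel with insertion errors.

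## 1 Introduction

A memory model for C/C++ should allow compilers and processors to reorder a load with a later store, without allowing values to appear out of thin air. The promising semantics of Kang et al. [12] and its revision PS 2.0 by Lee et al. [14] achieve this through *promises*. A process may publish a write before executing it, provided it can *certify* the promise by showing that, running alone, it could perform the write. It may later fulfil the promise along a different path of its code.

Abdulla, Atig, Godbole, Krishna and Vafeiadis [1] asked whether programs can be verified algorithmically under this model. They proved that reachability is undecidable for two processes with relaxed reads and writes. For relaxed programs, they recovered decidability by bounding the number of outstanding promises. For programs that also have release-acquire accesses, they bounded the view switches as well. Both restrictions are under-approximations, so they can find bugs but cannot establish safety under the unrestricted model.

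We give an exact decision procedure that needs neither bound. We consider RMW-free programs with $k$ leaders and arbitrarily many copies of a contributor thread, and ask whether some instance reaches a given target. For threads given as finite automata, the answer is as follows.

| Leaders | Reachability | Reference |
|---|---|---|
| $k=0$ | PSPACE-complete | Theorem 6.1 |
| $k=1$ | decidable, $\mathbf F_{\omega^\omega}$-complete | Theorems 4.1 and 5.1 |
| $k\ge 2$ | undecidable | [1, Section 3] |

To our knowledge, these are the first decidability results for programs with loops under PS 2.0 with no bound on promises.

We first show that, with at most one leader, contributors never need to promise (Theorem 3.1). Another copy of the contributor can execute the certification and really perform the write. This holds for infinite-state threads too. Hence, for a leaderless RMW-free program, any proof that a target is unreachable in all instances under the promise-free semantics is also valid under PS 2.0.

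The promises of the leader cannot be eliminated, and they are expensive. A leader that executes no instruction, and only promises and certifies, can simulate a channel machine with insertion errors. For the matching upper bound, we show that only a bounded part of the leader's past matters, and that a state with *fewer* promises simulates a state with more. This is the reverse of the order used in [1], where messages can be lost and promises must be preserved.

**Related Work.** For a fixed number of processes, reachability is undecidable under release-acquire (RA) [2], even without RMWs [7]. It is also undecidable under the axiomatic relaxed model [8]. Leader-contributor systems under sequential consistency were studied by Hague [11] and by Esparza, Ganty and Majumdar [9], from whom we take the copycat argument. Parameterized verification under TSO is PSPACE-complete [3].

The closest work is that of Godbole, Krishna and Meyer [10] on RA, which has no promises. For contributors without compare-and-swap, they prove PSPACE-completeness without a leader and NEXPTIME-completeness with one. They also observe that compare-and-swap lets contributors elect leaders, which is the reason for excluding it. We borrow their abstraction of contributor timestamps, and our PSPACE lower bound is an adaptation of theirs. The idea of justifying a promise by its certification run goes back to the reasoning principles of [12]. Channels with insertion errors were studied in [5].

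## 2 Preliminaries

### 2.1 Notations

We write $u\sqsubseteq w$ if $u$ is a scattered subword of $w$. A quantity is *elementary* if it is bounded by a fixed tower of exponentials in the size of the program. The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(h(n))$, where $F_{\omega^\omega}$ is the fast-growing function of level $\omega^\omega$ and $h$ is multiply recursive. Using nondeterministic space instead of time gives the same class [15]. We need the length function theorem for Higman's lemma in the following form.

**Fact 2.1** ([15, 16]). *There is a primitive recursive function $h$ with the following property. If $w_0,\dots,w_L$ are words over $p$ letters, $|w_i|\le (i+1)p$ for all $i$, and $w_i\not\sqsubseteq w_j$ for all $i<j$, then $L\le F_{\omega^\omega}(h(p))$.*

### 2.2 Program Syntax

Let $\mathsf{Loc}$ be a finite set of locations and $\mathsf{Val}$ a set of values containing $0$. A *thread* is a transition system with an initial state. Its labels are $\mathsf{rd}(o,x,v)$, $\mathsf{wt}(o,x,v)$ and $\mathsf{fence}$, where $o\in\{\mathsf{rlx},\mathsf{ra}\}$, $x\in\mathsf{Loc}$ and $v\in\mathsf{Val}$. A local instruction can be modelled as a read of a location that is never written. As in [1], the only fences are SC fences.

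A *parameterized program* consists of $k$ leader threads and one contributor thread. An *instance* has one process for each leader and any positive number of processes running the contributor thread. We write $Q$, $\Delta$ and $q_{\rm init}$ for the states, transitions and initial state of the contributor. When $k=1$, we write $\Delta_L$ and $\ell_{\rm init}$ for the transitions and initial state of the leader. We treat $k=0$ as a leader without transitions.

A program is *finite-state* if $\mathsf{Val}$ and the threads are finite, and we assume that they are given explicitly. Expanding programs with finite-valued registers costs one exponential, which affects only our PSPACE upper bound.

### 2.3 The Promising Semantics

We recall PS 2.0 for these programs, following the presentation in [1].

**Memory.** Timestamps are non-negative rationals. A *view* maps locations to timestamps. Views are ordered pointwise, with join $\sqcup$ and least element $\bot$. A *message* $(x,v,(f,t],K)$ has location $x$, value $v$, timestamp $t$ and view $K$. A *reservation* is a pair $(x,(f,t])$. A memory is a finite set of messages and reservations whose intervals are disjoint on each location. The initial memory contains $(x,0,(0,0],\bot)$ for each $x$.

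A message can be *added* if its interval is free and does not end where another message on $x$ begins. A reservation can be added if its interval is free and begins where a message on $x$ ends.

**Transition Relation.** A machine state has a memory $M$ and a global view $G$. Each process has a thread state, a view $V$, and a set $P\subseteq M$ of promises and reservations. Initially all views are $\bot$ and $P=\emptyset$. A process has the following steps, of which the first three follow a transition of its thread.

- **Read.** For $\mathsf{rd}(o,x,v)$, choose $(x,v,(f,t],K)\in M$ with $V(x)\le t$. The new view is $V[x\mapsto t]$, joined with $K$ if $o=\mathsf{ra}$.
- **Write.** For $\mathsf{wt}(o,x,v)$, choose $m=(x,v,(f,t],K)$ with $V(x)<t$. The new view is $V'=V[x\mapsto t]$. If $o=\mathsf{rlx}$, then $K=\bot$. If $o=\mathsf{ra}$, then $K=V'$ and $P$ must have no element on $x$. One of three things happens:
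  - $m$ is added to $M$;
  - $m$ *splits* a promise of the process on $x$ with interval $(f,t']$, where $t<t'$, and the promise keeps $(t,t']$;
  - $m$ *fulfils* a promise of the process that equals $m$ except for a possibly larger view. This promise leaves $P$ and is replaced by $m$ in $M$.
- **Fence.** If the process has no outstanding promise, set both $V$ and $G$ to $V\sqcup G$.
- **Promise.** Add a message to $M$ and $P$. Its view must consist of timestamps of messages in the resulting memory.
- **Reserve and Cancel.** Add a reservation to $M$ and $P$, or remove one of $P$ from both.

The side condition on fences is not displayed in the rule of [1]. That paper relies on it in both its lower bound and its translation, and we need it too.

**Consistency.** The *capped memory* for a process $p$ is obtained in two steps. First, every gap between consecutive elements on a location is filled by a reservation that $p$ does not own. Second, a *cap message* is attached to the last element on each location $x$, unless that element is a reservation of $p$. The cap has the value of the last message on $x$, and its view gives the timestamp of the last message on every location.

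The process $p$ is *consistent* if, running alone from this memory, it can reach $P=\emptyset$. Such a sequence of steps is a *certification*.

**The Reachability Problem.** A *run* is a sequence of *contexts*, in each of which a single process takes steps. At the end of a context, [1] requires every process to be consistent, while [14] requires it of the process that has just run. Our proofs cover both conventions.

A *target* consists of a state for each leader and a state $q_f\in Q$. It is *reachable* if some run of some instance ends with the leaders in their given states and some contributor in $q_f$.

Views only grow, and a write needs a timestamp above the current view. This gives the following.

**Observation 2.2.** *Throughout a context and its certification, every outstanding promise of the running process on $x$ has a timestamp greater than $V(x)$. In particular, the process never reads one of its outstanding promises.*

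### 2.4 Example

Consider the relaxed program

$$a:=x;\ y:=1\qquad\big\|\qquad b:=y;\ x:=b .$$

The outcome $a=1$ is reachable: the left process promises $y=1$ and certifies the promise by reading $x=0$. If the left process is the leader, this promise is necessary. If its code is run by contributors, a second copy can read $x=0$ and write $y=1$, so no promise is needed.

## 3 Eliminating the Promises of Contributors

From now on, programs have at most one leader. We introduce an equivalent model, the *crowd machine*, in which only the leader promises.

### 3.1 Introduction to the Crowd Machine

The machine stores only the initial messages and those of the leader. A contributor that is about to write can be copied, and each copy can delay its write until somebody wants to read it. So instead of storing the messages of contributors, we derive the local states from which they could be written.

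For each rational $s\ge0$ we add an element $s^+$, with $s<s^+<t$ for every rational $t>s$, and we put $(s^+)^+=s^+$. The element $s^+$ stands for contributor timestamps just above $s$. Views may now take these values. Messages have the form $(x,v,t,K)$ with $t$ rational. There are no intervals, reservations or caps.

### 3.2 Formal Model

**Derivations.** A *local state* is a pair $(q,V)$ of a thread state and a view. Given a memory $M$, three rules apply to $(q,V)$.

- **Load.** Let $q\xrightarrow{\mathsf{rd}(o,x,v)}q'$, and let $(x,v,t,K)\in M$ with $V(x)\le t$. The result is $(q',V[x\mapsto t])$, with $K$ joined to the view if $o=\mathsf{ra}$. The load is *synchronising* if $o=\mathsf{ra}$ and $K\ne\bot$.
- **Fetch from $(r,U)$.** Let $q\xrightarrow{\mathsf{rd}(o,x,v)}q'$, and let $r\xrightarrow{\mathsf{wt}(o',x,v)}r'$ belong to $\Delta$. The fetch is *synchronising* if $o=o'=\mathsf{ra}$. Put $W=V\sqcup U$ in that case, and $W=V$ otherwise. The result is $(q',W[x\mapsto\max(V(x),U(x))^+])$.
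- **Store.** Let $q\xrightarrow{\mathsf{wt}(o,x,v)}q'$. The result is $(q',V[x\mapsto V(x)^+])$.

Let $B$ be a set of local states of the contributor. A *derivation* over $(M,B)$ is a finite tree of applications of these rules to contributor transitions, with leaves in $B$. A fetch has two premises. We call $(q,U)$ a *source* if some derivation has a result $(q,U')$ with $U'\le U$. The set of sources is $\mathrm{Src}(M,B)$.

Lowering the views of the premises keeps a rule applicable and can only lower its result. Hence $\mathrm{Src}(M,B)$ is closed under the three rules. It also grows with $M$ and $B$.

**States and moves.** A state is a tuple $(\ell,V,P,M,G,B)$, whose first three components belong to the leader. Initially $\ell=\ell_{\rm init}$, $V=G=\bot$, $P=\emptyset$, $M$ is the initial memory, and $B=\{(q_{\rm init},\bot)\}$. There are two kinds of *move*.

A *crowd fence* takes a source $(q,U)$ and a transition $q\xrightarrow{\mathsf{fence}}q'$ such that $q'$ does not occur in $B$. It sets $G$ to $G\sqcup U$ and adds $(q',G\sqcup U)$ to $B$.

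A *round* first fixes $C=\mathrm{Src}(M,B)$. The leader then takes any number of the following steps.

- Load from the current memory, or fetch from an element of $C$.
- Write $m=(x,v,t,K)$ with $t>V(x)$. The views and the condition on release writes are as in Section 2.3. Either $t$ is unused on $x$ and $m$ is added to $M$, or $m\in P$ and $m$ is removed from $P$.
- Promise $(x,v,t,\bot)$ at an unused $t>V(x)$, adding it to $M$ and $P$.
- Fence, as in Section 2.3.

The round may end only if further such steps, with the same $C$, can reach $P=\emptyset$. These steps are its certification, and their effect is discarded.

Observation 2.2 holds for rounds too. If a message on $x$ is not in $P$, then its timestamp is at most $V(x)$ and its view is at most $V$. The machine *reaches* the target $(\ell_f,q_f)$ if it reaches a state in which $\ell=\ell_f$ and some source has the thread state $q_f$.

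**Theorem 3.1.** *For an RMW-free parameterized program with at most one leader, not necessarily finite-state, the following are equivalent.*

1. *The target is reachable under PS 2.0.*
2. *The crowd machine reaches the target.*
3. *The target is reachable under PS 2.0 by a run in which no contributor promises or reserves.*

The proof is in Appendix A.

## 4 Hardness of Reachability with One Leader

**Theorem 4.1.** *Reachability for finite-state RMW-free programs with one leader is $\mathbf F_{\omega^\omega}$-hard. This holds with two locations, only relaxed accesses, no fences, and contributors that execute at most four instructions.*

**Queue machines with insertion errors.** Such a machine has finitely many rules $\delta$. Each rule has control states $\mathrm{src}(\delta)$ and $\mathrm{tgt}(\delta)$, and words $\mathrm{in}(\delta)$ and $\mathrm{out}(\delta)$ of length at most one. The steps are

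$$(\mathrm{src}(\delta),\ w\cdot\mathrm{in}(\delta))\to(\mathrm{tgt}(\delta),\ \mathrm{out}(\delta)\cdot w)\qquad\text{and}\qquad (s,w)\to(s,w')\ \text{ for } w\sqsubseteq w'.$$

Reversing all steps gives a lossy channel system. It is therefore $\mathbf F_{\omega^\omega}$-hard to decide whether $(s_0,\varepsilon)\to^*(s_f,\varepsilon)$ [6, 15]. We add a rule $\delta_0$ from $s_0$ to $s_0$ with empty input and output.

**The program.** Let $T$ be the set of pairs $(\delta,i)$ with $i\in\{0,1\}$, and let $\tau_0=(\delta_0,0)$. Put $\mathrm{out}(\delta,i)=\mathrm{out}(\delta)$ and extend this to a morphism on $T^*$. Define

$$\Gamma=T\cup\{h_0,h_1\},\qquad E=\{\tau\in T:\mathrm{out}(\tau)=\varepsilon\},\qquad L_\delta=\{u\in T^*:\mathrm{out}(u)\sqsubseteq\mathrm{in}(\delta)\}.$$

The values of $x$ are $0$, the letters of $\Gamma$, two symbols $\#$ and $\top$, and an acknowledgement $\bar c$ for each $c\in\Gamma$. A contributor chooses one of the following tasks.

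- Read some $c\in\Gamma$ from $x$, then write $\bar c$ to $x$.
- Read $\tau_0$, $h_0$ and $\#$ from $x$ in this order, then write $1$ to $y$.
- Read $\top$ from $x$, then write $2$ to $y$.

The leader chooses one of the branches below and never returns to $\ell_{\rm init}$. Each branch is a regular expression. A letter means writing that letter to $x$, $\langle c\rangle$ means reading $\bar c$ from $x$, and $[j]$ means reading $j$ from $y$.

| Branch | Expression | Condition |
|---|---|---|
| Init | $\tau_0\ h_0\ \#$ | |
| Send | $[1]\ \tau'\ \tau\langle\tau\rangle\ T^*\ h_i\langle h_i\rangle\ \Gamma^*\ \#$ | $\tau=(\delta,i)$, $\tau'=(\delta',1-i)$, $\mathrm{src}(\delta')=\mathrm{tgt}(\delta)$ |
| Receive | $[1]\ \tau\langle\tau\rangle\ T^*\ h_i\ L_\delta\ h_{1-i}\langle h_{1-i}\rangle\ \Gamma^*\ \#$ | $\tau=(\delta,i)$ |
| Stop | $[1]\ \top\ \tau\langle\tau\rangle\ E^*\ h_i\langle h_i\rangle\ \Gamma^*\ \#$ | $\tau=(\delta,i)\in E$, $\mathrm{tgt}(\delta)=s_f$ |
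| Exit | $[2]\ (\Gamma\cup\{\#,\top\})^*$ | |

The target is $(\ell_f,q_{\rm init})$, where $\ell_f$ is the state that follows $[2]$. The program has polynomial size. By Theorem 3.1, we may reason in the crowd machine.

**The encoding.** The *promise word* lists the values of the promises on $x$ by increasing timestamp. Consider a word with a prefix $\tau\,u\,h_j$, where $\tau=(\delta,i)$ and $u\in T^*$. It *encodes* the configuration

$$(\mathrm{tgt}(\delta),\mathrm{out}(\tau u))\ \text{ if } j=i,\qquad\qquad(\mathrm{src}(\delta),\mathrm{out}(u))\ \text{ if } j\ne i.$$

Thus the first $h$-letter marks the head of the queue, and unequal parities mean that $\delta$ has been chosen but not yet completed.

**From the queue machine to the program.** Take a run from $(s_0,\varepsilon)$ to $(s_f,\varepsilon)$. The leader first promises $\tau_0h_0\#$ and certifies by Init. We maintain a promise word $\tau u h_i\cdots\#$ with equal parities, which encodes the current control state of the run and a subword of its current queue. Insertion steps preserve this.

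Suppose the run applies $\delta'$ to the queue $w\cdot\mathrm{in}(\delta')$. Factor $\tau u=u_1u_2$ with $\mathrm{out}(u_1)\sqsubseteq w$ and $u_2\in L_{\delta'}$. In one round, the leader promises $\tau'=(\delta',1-i)$ at the left end and certifies by Send. In the next round, it promises $h_{1-i}$ between $u_1$ and $u_2$ and certifies by the Receive branch for $\tau'$. The word is now $\tau'u_1h_{1-i}\cdots\#$, which restores the invariant.

Each of these certifications writes exactly the promise word. It performs $\langle c\rangle$ just after fulfilling a promise $c$ from an earlier round, say at timestamp $t$. A contributor that loads this promise provides the source, and the leader's view of $x$ becomes $t^+$, which is below the next promise. The fetch $[1]$ does not change the view of $x$.

At the end the encoded queue is empty, so the leader can promise $\top$ and certify by Stop. In the next round it executes Exit and fulfils all its promises.

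**From the program to the queue machine.** Suppose the target is reached. At the start of the round in which the leader takes $[2]$, the memory must contain $\top$. All earlier rounds stayed in $\ell_{\rm init}$, so they consisted of promises only. Consider the rounds up to and including the first one that promises $\top$. None of their certifications can use Exit.

While the promise word is a proper subword of $\tau_0h_0\#$, only Init is available. So the word equals $\tau_0h_0\#$ after one of these rounds, and it then encodes $(s_0,\varepsilon)$. Consider a later round among them that changes the word from $w$ to $w'\neq w$, and assume that $w$ encodes a reachable configuration. Call the promises of $w$ *old*.

The certification must fulfil $\#$, so it executes a whole branch, which cannot be Init. A source for $\langle c\rangle$ has loaded an old promise with value $c$. The fetch moves the leader's view beyond that promise, so by Observation 2.2 the promise has already been fulfilled. In every branch, the only write of $c$ before $\langle c\rangle$ is the one immediately before it. Hence *each letter that is followed by its acknowledgement fulfils an old promise*. We now examine the branches.

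- **Send.** The displayed $\tau$ and $h_i$ are old. Suppose the displayed $\tau'$ belongs to both words or to neither. Then $w$ and $w'$ have the same first letter and the same first $h$-letter, so their configurations differ by insertions. Otherwise $\tau'$ belongs only to $w'$. Then $w=\tau u_0h_i\cdots$ and $w'=\tau'\tau u_1h_i\cdots$ with $u_0\sqsubseteq u_1$. These encode $(\mathrm{tgt}(\delta),\mathrm{out}(\tau u_0))$ and $(\mathrm{src}(\delta'),\mathrm{out}(\tau u_1))$, which again differ by insertions.
- **Receive.** The displayed $\tau$ and $h_{1-i}$ are old. If the displayed $h_i$ belongs to both words or to neither, the configurations differ by insertions. Otherwise $w=\tau u_0h_{1-i}\cdots$ and $w'=\tau u_1h_iu_2h_{1-i}\cdots$, with $u_0\sqsubseteq u_1u_2$ and $u_2\in L_\delta$. Then
$$(\mathrm{src}(\delta),\mathrm{out}(u_0))\to(\mathrm{src}(\delta),\mathrm{out}(u_1)\,\mathrm{in}(\delta))\to(\mathrm{tgt}(\delta),\mathrm{out}(\tau u_1)),$$
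and the last configuration is the one encoded by $w'$.
- **Stop.** The displayed $\tau$ and $h_i$ are old, and $w$ does not contain $\top$. So $w$ encodes $(s_f,\varepsilon)$.

Send and Receive therefore preserve reachability of the encoded configuration. Some round uses Stop, because $\top$ gets promised, and the first such round shows that $(s_f,\varepsilon)$ is reachable. This proves Theorem 4.1. ∎

## 5 Decidability of Reachability with One Leader

**Theorem 5.1.** *Reachability for finite-state RMW-free programs with one leader is decidable and belongs to $\mathbf F_{\omega^\omega}$.*

We first bound the size of derivations. We then bound the number of messages that contributors need to see at any time. This leaves the promises as the only unbounded part of a state, and we handle them with a well-quasi-order argument in the style of [4].

Add a fence transition from $q_f$ to a new state $\hat q$. The *goal* is a state in which $\ell=\ell_f$ and $\hat q$ occurs in $B$. It is reachable exactly when the target is. Note that $B$ has at most one element per thread state, so a run contains at most $|Q|$ crowd fences.

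### 5.1 Small Derivations

**Shapes and terms.** The *shape* of a derivation records its tree, its rules and transitions, the thread states at its leaves, and which loads are synchronising. It omits views and messages.

The operation $a\mapsto a^+$ commutes with $\max$. So the $x$-coordinate of the view at any node is a maximum of *terms* $a$ or $a^+$, where $a$ is one of the following:

- the $x$-coordinate of a leaf;
- the timestamp of a message loaded from $x$;
- the $x$-coordinate of the view of a message read by a synchronising load.

Which terms occur at which node depends only on the shape. The terms that *enter* a load on $x$ are those of the $x$-coordinate of its premise. An assignment of messages that fits the shape gives a valid derivation exactly when every term entering a load is at most the timestamp of the message assigned to that load.

**Lemma 5.2.** *There is an elementary $N_0$ such that, in every reachable state, every source is witnessed by a derivation with at most $N_0$ nodes.*

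*Proof.* A *table* $z$ assigns to each write transition $\delta\in\Delta$ either an element $s^+$ or $\infty$. A *block* with inputs $z$ is defined like a derivation, except that a non-synchronising fetch through $\delta$ has no second premise. Such a fetch requires $z(\delta)<\infty$ and sets the coordinate $x$ to $\max(V(x)^+,z(\delta))$. Shapes and terms extend to blocks, with the inputs $z(\delta)$ as additional terms.

In a block, views increase along every edge towards the root. If a thread state repeats on a branch, we can replace the larger subtree by the smaller one without raising the result. So we only consider blocks of height at most $|Q|$. The number $S$ of their shapes is elementary.

Let $z_0$ be constantly $\infty$. For a write transition $\delta$ on $x$ that leaves the state $r$, define

$$z_{k+1}(\delta)=\min\{U(x)^+ : (r,U)\text{ is the result of a block with inputs } z_k\},$$

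with $\min\emptyset=\infty$. By monotonicity, $z_{k+1}\le z_k$. A block with inputs $z_k$ expands into a derivation of height at most $(k+1)|Q|$. If $z_{k+1}=z_k$, induction on derivations shows that every source is witnessed by a block with inputs $z_k$. It thus suffices to prove that the tables stabilise after elementarily many iterations. We use a rank argument in the spirit of Knuth's generalisation of Dijkstra's algorithm [13].

Give indices to the messages of $M$ as follows. The initial messages come first, then those written or fulfilled by the leader in the order of these writes, and then the outstanding promises by increasing timestamp. This order has two properties.

- **(P1)** On each location, indices and timestamps are ordered in the same way.
- **(P2)** If a message $m$ has view $K\neq\bot$, then $K(y)$ is at least the timestamp of every message on $y$ whose index is at most that of $m$.

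Let $e_x(a)$ be the least index of a message on $x$ with timestamp above $a$, or $\infty$ if there is none. The *rank* of $a$ on $x$ is the triple $(e_x(a),x,a)$, ordered lexicographically with a fixed order on locations. It is strictly increasing in $a$.

Put $X_k=\{\delta:z_k(\delta)<z_{k-1}(\delta)\}$. Call $k\ge1$ *quiet* if every block shape that has a valid instance with inputs $z_k$ also has one with inputs $z_{k-1}$. At most $S$ indices are not quiet.

*Claim. If $k$ is quiet and $\delta\in X_{k+1}$, then there is $\delta'\in X_k$ such that the rank of $z_k(\delta')$ is at most the rank of $z_{k+1}(\delta)$.*

Suppose not. Let $y$ be the location of $\delta$, let $a=z_{k+1}(\delta)$, and let $\theta=e_y(a)$. Let $I$ be a block with inputs $z_k$ that attains $a$, and let $I'$ be a block of the same shape with inputs $z_{k-1}$. Call a load *early* if its message in $I$ has index below $\theta$, and *late* otherwise. Every synchronising load is early, since otherwise (P2) would put a term greater than $a$ into the $y$-coordinate of the root.

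Define an instance $J$ with inputs $z_{k-1}$. At an early load it uses the message of $I$. At a late load it uses whichever of the messages of $I$ and $I'$ has the larger timestamp. Call a term *stable* if it comes from a leaf, an early load, or an input outside $X_k$. Stable terms have the same value in $I$ and $J$.

- Every term has in $J$ either its value in $I$ or its value in $I'$. So all late loads of $J$ are valid.
- Consider an early load on $x$ with message $m$. No term of a late load enters it, since such a term is a timestamp on $x$ and exceeds that of $m$ by (P1). Suppose an input $\delta'\in X_k$ enters it. Then $z_k(\delta')$, which is not rational, is strictly below the timestamp of $m$. Hence $e_x(z_k(\delta'))<\theta$, contrary to our assumption. So all entering terms are stable, and the load is valid in $J$.
- Consider the $y$-coordinate of the root. In $I$, a term from a late load on $y$ would exceed $a$. A term from an input $\delta'\in X_k$ would give $z_k(\delta')\le a$ on the same location, contrary to our assumption. So all its terms are stable.

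Thus $J$ is valid and shows that $z_k(\delta)\le a$. This contradicts $\delta\in X_{k+1}$ and proves the claim.

We may assume $\Delta\ne\emptyset$. Among the indices $1,\dots,(S+1)|\Delta|$ there are $|\Delta|$ consecutive quiet ones, say $k,\dots,k+|\Delta|-1$. If $X_{k+|\Delta|}$ were non-empty, the claim would give transitions $\delta_j\in X_j$ for $k\le j\le k+|\Delta|$ such that the ranks of $z_j(\delta_j)$ are non-decreasing in $j$. Two of them coincide, say $\delta_i=\delta_j$ with $i<j$. But then $z_j(\delta_j)<z_i(\delta_i)$, a contradiction. So the tables stabilise within $(S+1)|\Delta|+1$ iterations. ∎

### 5.2 Forgetting Messages

The *$N$-lean machine* has states $(\ell,V,P,A,G,B)$, where $A$ is a set of at most $N$ messages. Initially $A$ is the initial memory. The machine moves like the crowd machine with memory $A\cup P$, except that sources must belong to $\mathrm{Src}(A,B)$. A crowd fence leaves $A$ unchanged. After a round, the new $A$ is any set of at most $N$ messages of the resulting memory.

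In a reachable lean state, a message of $A$ on $x$ belongs to $P$ exactly when its timestamp exceeds $V(x)$.

**Lemma 5.3.** *There is an elementary $N$ such that the crowd machine reaches the goal if and only if the $N$-lean machine does.*

*Proof.* A lean run gives a run of the crowd machine. Indeed, forgotten messages lie at or below the leader's view, so their timestamps are never chosen again.

Conversely, fix a run of the crowd machine that reaches the goal.

*Few sources per round.* Regard a round and its certification as one sequence of steps. First replace the source $(r,U)$ of each fetch by $(r,U\sqcup V)$, where $V$ is the leader's current view. This does not change the result of the fetch.

Next consider the fetches that use a given pair of a read and a write transition. Let $(r,U_1)$ be the source of the first one, and call it *principal*. After that fetch we have $V(x)\ge U_1(x)$, and also $V\ge U_1$ if the fetch is synchronising. So the source $(r,U_2)$ of a later one can be replaced by $(r,U_1\sqcup U_2)$, again without changing the result.

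The round therefore only needs derivations for at most $|\Delta_L||\Delta|$ principal sources. The view of each is at least the leader's view at the start of the round.

*Few past messages.* Consider a principal source $(r,U^*)$ of a round that starts with view $V$. By Lemma 5.2, fix a derivation $d$ with at most $N_0$ nodes and result $(r,U)$, where $U\le U^*$. Call a load of $d$ *past* if its message is not in $P$ at the start of the round. The *profile* of $d$ consists of its shape, its set of past loads, and the set $D=\{y:U(y)>V(y)\}$. The number of profiles is elementary.

Let $d_0$ be the first derivation in the run with the same profile. Let $U_0$ be the view of its result, and $V_0\le V$ the leader's view at the start of its round. The derivations $d$ and $d_0$ have the same leaves, because an element of $B$ is determined by its thread state. Define $d'$ by taking the messages of $d_0$ at past loads and those of $d$ at the other loads.

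On a location $y$, terms from past loads of $d$ or $d_0$ are at most $V(y)^+$, whereas the promises loaded by $d$ have timestamps above $V(y)^+$. It follows that loads of promises are valid in $d'$. It also follows, from the validity of $d$, that no term of a promise enters a past load. So each past load of $d'$ is entered by the same values as in $d_0$, and is valid too.

The view of the result of $d'$ is at most $U\sqcup V\le U^*$. To see this, we only need to check the terms from past loads. On $y\notin D$ they are at most $U_0(y)\le V_0(y)\le V(y)$. On $y\in D$ they are at most $V(y)^+\le U(y)$. Hence $d'$ witnesses the principal source.

*The lean run.* Let $R$ contain the past messages of the first derivation of each profile. For each crowd fence, add to $R$ the messages of a derivation of its source with at most $N_0$ nodes. Then $|R|$ is elementary. In each state of the run, let $A$ consist of:

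- the messages of $R\cap M$;
- for each $x$, the message on $x$ with timestamp $V(x)$, if there is one;
- the promises loaded by the derivations $d'$ of the next round.

This set has elementary size, is unchanged by crowd fences, and supports all the sources needed. A message outside $P$ that the leader loads during a round or its certification is either written there, or has timestamp $V(x)$ at the start of the round. So it is available. For the same reason, each new $A$ consists of messages of the previous $A\cup P$ and messages created in the round. We have obtained a lean run. ∎

### 5.3 Promises as Insertion Errors

Fix $N$ as in Lemma 5.3. The *core* of a lean state is $(\ell,V,A,G,B)$. A *renaming* is a family of order automorphisms $\pi_x$ of the non-negative rationals, one per location, extended by $\pi_x(s^+)=\pi_x(s)^+$. Renamings map moves to moves. For reachable lean states, write $c\preceq c'$ if some renaming maps the core of $c$ onto the core of $c'$, and the promises of $c$ into those of $c'$.

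**Lemma 5.4.** *If $c\preceq c'$ and $c'$ reaches the goal in $k$ moves, then so does $c$.*

*Proof.* We may assume that the cores are equal and $P\subseteq P'$. We use induction on $k$. The goal depends only on the core. A crowd fence depends only on the core and changes nothing else, so $c$ can copy it and the induction hypothesis applies.

Suppose the first move of $c'$ is a round. The messages of $P'\setminus P$ lie above $V$ and are not in $A$. So $c$ can begin a round by promising them, and then continue exactly as $c'$ does. The sources are the same because they depend only on $A$ and $B$. ∎

**Lemma 5.5.** *For every lean run from the initial state, there is one with the same sequence of cores in which at most $iN$ promises are outstanding at any time during the first $i$ moves and their certifications.*

*Proof.* Let $P_i$ and $A_i$ be the components after $i$ moves. Replace $P_i$ by

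$$P_i^\circ=P_i\cap(A_1\cup\dots\cup A_i).$$

Crowd fences are unaffected. For a round from state $i$ to state $i+1$, replay its steps without the promise steps. A write that fulfilled a promise which is now missing becomes a write at an unused timestamp, because $P_i\cap A_i\subseteq P_i^\circ$. Loads remain possible by Observation 2.2. The conditions on release writes and fences only become easier.

After the replay, the outstanding promises are $P_i^\circ\cap P_{i+1}\subseteq P_{i+1}^\circ$. End the round by promising the rest of $P_{i+1}^\circ$. The memory then contains $A_{i+1}$. The certification is replayed in the same way, without its promise steps. ∎

**Proof of Theorem 5.1.** We encode a lean state as a word. The first letter is its core up to renaming, for which there are elementarily many possibilities. Then, location by location and in increasing order, we write one letter for each rational $s$ that satisfies at least one of two conditions:

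- $s=0$, or $s$ or $s^+$ occurs in the core on this location. In this case the letter is *marked*.
- $s$ is the timestamp of a promise on this location. In this case the letter records the promised value.

Suppose the word of $c$ is a subword of the word of $c'$. Then the cores agree up to renaming, so the two words have equally many marked letters and the embedding matches them in order. Each location starts with a marked letter, so the embedding respects locations. It extends to a renaming, and hence $c\preceq c'$.

Take a shortest lean run $c_0,\dots,c_L$ to the goal, normalised by Lemma 5.5. If $c_i\preceq c_j$ for some $i<j$, Lemma 5.4 would give a shorter run. So no word of the run embeds in a later one. For an elementary $p$, the alphabet has at most $p$ letters and the word of $c_i$ has length at most $(i+1)p$. Fact 2.1 gives $L\le F_{\omega^\omega}(h(p))$.

It therefore suffices to search for a lean run with at most $N\cdot F_{\omega^\omega}(h(p))$ outstanding promises. A nondeterministic algorithm guesses the run and its certifications step by step, storing only the order of the timestamps. Of the messages written in a round, it keeps the latest one on each location and those that it guesses will enter the next $A$. It checks sources by computing the finite set of results of derivations over $(A,B)$. The space used is polynomial in the bound on promises, plus an elementary amount. Theorem 3.1 and Lemma 5.3 complete the proof. ∎

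## 6 Programs without a Leader

**Theorem 6.1.** *Reachability for finite-state RMW-free programs without a leader, with the contributor given explicitly, is PSPACE-complete.*

*Proof.* **Upper bound.** The memory of the crowd machine stays initial, and the only non-trivial moves are at most $|Q|$ crowd fences. By monotonicity, each may use the result of a derivation as its source. Then all views take values in $\{0,0^+\}$.

We guess these moves. For each $B$, the tables in the proof of Lemma 5.2 take values in $\{0^+,\infty\}$, so they stabilise after at most $|\Delta|$ iterations. Whether a block of height at most $|Q|$ has a given result can be decided by depth-first recursion in polynomial space. Savitch's theorem gives the bound.

**Lower bound.** PSPACE-hardness under RA is due to [10]. We give a short proof for our input format. Consider a formula $\mathsf Q_1u_1\cdots\mathsf Q_nu_n\,\varphi$ with $\varphi$ in conjunctive normal form, and let $\psi_i$ be the formula without its first $i$ quantifiers. We use one location per literal and a location $s$. All accesses have mode $\mathsf{ra}$, and $a_i$ and $b_\lambda$ are fresh values. A contributor chooses one of four tasks.

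- For each $i$, write $1$ to one of $u_i$ and $\neg u_i$. For each clause, read $0$ from one of its literals. Write $a_n$ to $s$.
- Read $a_i$ from $s$, where $i\ge1$. Read $0$ from some $\lambda\in\{u_i,\neg u_i\}$. Write $b_\lambda$ to $s$.
- Read from $s$ both $b_{u_i}$ and $b_{\neg u_i}$ if $\mathsf Q_i=\forall$, or one of them if $\mathsf Q_i=\exists$. Write $a_{i-1}$ to $s$.
- Read $a_0$ from $s$ and enter $q_f$.

Call a literal *alive* in a view if its coordinate is $0$, which is exactly when $0$ can be read from it. Induction on derivations gives two facts. If a derived state is about to write $a_i$, then $\psi_i$ holds under every assignment to $u_1,\dots,u_i$ made of alive literals. If it is about to write $b_\lambda$, with $\lambda$ a literal of $u_i$, then $\psi_i$ holds under every such assignment to $u_1,\dots,u_{i-1}$ extended by $\lambda$.

Conversely, suppose $\psi_i$ holds under an assignment. Downward induction on $i$ gives a derived state that is about to write $a_i$ and in which all literals of the assignment are alive. Hence $q_f$ is reachable exactly when the formula is true. ∎

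## 7 Conclusion

For RMW-free finite-state parameterized programs under PS 2.0, reachability is decidable exactly when there is at most one leader. With no leader, promises add no reachable targets. With one leader, they make the problem $\mathbf F_{\omega^\omega}$-complete, compared with NEXPTIME-complete under RA [10].

Our proofs do not cover RMW instructions used by the leader alone, because adjacent promises leave no room for insertions. Nor do they cover the release and acquire fences of [14], with which promises carry non-trivial views. We leave both cases open.

## A Details for Section 3

We prove Theorem 3.1. The implication from (3) to (1) is immediate. In this appendix, components of the crowd machine carry a hat where confusion is possible.

### A.1 From PS 2.0 to the Crowd Machine

We only use the consistency of the process that has just run. Cut each certification at the first moment when no promise is outstanding. It then contains no fence.

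Every coordinate of a view is the timestamp of a message, and a message never changes its timestamp or its author. On each location, put $\alpha(t)=t$ if $t$ belongs to an initial message or a message of the leader, and $\alpha(t)=t^+$ if it belongs to a message of a contributor. The map $\alpha$ is monotone, and $s<t$ implies $\alpha(s)<t$. We apply it to views pointwise.

Call a contributor message $(x,v,(f,t],K)$ *backed* if there are a source $(r,U)$ and a transition $\mathsf{wt}(o,x,v)$ leaving $r$ such that $U(x)\le t^+$ and, when $o=\mathsf{ra}$, also $U\le\alpha(K)$. We build a run of the crowd machine that satisfies three invariants between contexts.

- **(Inv1)** The leader has the same thread state in both runs. The set $\hat M$ has one message $(x,v,t,\hat K)$, with $\hat K\le\alpha(K)$, for each initial or leader message $(x,v,(f,t],K)$, and no others. The set $\hat P$ corresponds to the leader's promises. Moreover, $\hat V\le\alpha(V)$ for the leader's view $V$, and $\hat G\le\alpha(G)$.
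- **(Inv2)** If a contributor has state $q$ and view $V$, then $(q,\alpha(V))$ is a source.
- **(Inv3)** Every contributor message, including every outstanding promise, is backed.

**Reads.** Suppose a process with view $V$ reads a message at timestamp $t$ and obtains the view $V'$. Take any $W\le\alpha(V)$. If the message is initial or belongs to the leader, then $W(x)\le t$, and a load gives a view at most $\alpha(V')$. If it is a backed contributor message, then $\max(W(x),U(x))^+\le t^+$, and a fetch gives a view at most $\alpha(V')$.

A certification may also read a cap message on $x$. Let $m$ be the last message on $x$ before capping. Only a reservation of another process can lie between $m$ and the cap, so no message is ever inserted between them. We give the cap the same $\alpha$-value as $m$, which preserves both properties of $\alpha$. The message $m$ has the same value as the cap and a view that is no larger. By Observation 2.2, it is not an outstanding promise of the reader. So we simulate this read as a read of $m$.

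**Contexts of the leader.** We simulate the context by one round, and its certification by the certification of that round. By (Inv3), the sources at the start of the round suffice for all reads. Reservations and cancellations are skipped. A promise becomes a promise with view $\bot$, whose timestamp exceeds $\hat V(x)$ by Observation 2.2. Added and splitting writes become writes at unused timestamps. Fulfilments and fences are copied. These steps preserve (Inv1). The other two invariants persist because the set of sources only grows.

**Contexts of a contributor.** During the context, we exempt the new outstanding promises of the running contributor from (Inv3). By Observation 2.2, it does not read them. Promise, reserve and cancel steps are skipped. Reads preserve (Inv2), as shown above.

For a write at $t>V(x)$, the store rule preserves (Inv2), and the source $(q,\alpha(V))$ backs the written message.

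Consider a fence from $q$ to $q'$. If $q'$ does not occur in $B$, we perform a crowd fence with the source $(q,\alpha(V))$. If $q'$ occurs in $B$, its view there is at most $\hat G\le\alpha(G)$, so the invariants hold without any move.

At the end of the context, we apply the same argument to the certification. It contains no fence, so it causes no move of the crowd machine and only establishes that further local states are sources. It fulfils every outstanding promise $(x,v,(f,t],K)$ by a relaxed write at $t$. This yields a source $(r,U)$ with $U(x)<t$ and a transition $\mathsf{wt}(\mathsf{rlx},x,v)$ leaving $r$. So the promise is backed, and (Inv3) is restored.

At the end of the run, (Inv1) and (Inv2) show that the crowd machine reaches the target. This proves that (1) implies (2).

### A.2 From the Crowd Machine to PS 2.0

Fix a run of the crowd machine that reaches the target, with empty rounds removed. Fix also its certifications and a derivation for every source used, including a final source with state $q_f$.

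We may assume that the certifications contain no fences, by cutting them as above. We may also assume that they contain no promise steps, since such a promise and its fulfilment can be replaced by a write at an unused timestamp.

**Choosing timestamps.** We first construct a run without intervals or caps. In it, a new message only needs an unused timestamp, and certification starts from the current memory.

Let $Z$ be the finite set of rationals $s$ such that $s$ or $s^+$ occurs in the data fixed above. Choose $\epsilon>0$ smaller than the distance between any two of them. The *slot* of $s^+$ is the interval $(s,s+\epsilon)$. Let $\beta$ fix $Z$ and map each slot to its $s^+$. Then $\beta$ is monotone. To *write in a slot* means to write at a timestamp of that slot above all those already used in it.

A contributor *realises* $(q,U)$ if it is in state $q$ and its view $V$ satisfies $\beta(V)\le U$. Given a separate contributor realising each leaf of a derivation, we can realise its result by induction.

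- A load is executed as a read.
- A store is executed as a write in the slot of the resulting coordinate.
- For a fetch, the contributor of the second premise writes in the slot of the resulting coordinate, and the contributor of the first premise immediately reads this message.

In the last two cases, the new timestamp is above the views of the contributors involved. None of these steps changes $G$.

We now prove the following by induction on the number of moves. For every $k\ge1$, some instance has a run without contributor promises after which:

- the leader has the same thread state and promises as in the crowd machine;
- the initial and leader messages are those of $\hat M$, except that their views satisfy $\beta(K)\le\hat K$;
- $\beta(V)\le\hat V$ for the leader's view $V$, and $\beta(G)\le\hat G$;
- every element of $B$ is realised by at least $k$ contributors.

The initial case is clear. In the inductive step, we apply the hypothesis with $k$ increased by the number of leaves consumed below.

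For a crowd fence, we realise its source $k$ times and let these $k$ contributors execute the fence.

For a round, we list the leader's fetches in the round and its certification, in order. For each in turn, we realise its source and let that contributor write in the slot of the coordinate resulting from the fetch. The leader then executes the round in one context. In this context and its certification, the $j$-th fetch becomes a read of the $j$-th prepared message.

This read is allowed. By the invariant, the leader's view of the location lies below the slot or inside it. Any slot timestamp in that view was created before the $j$-th prepared message, so within the same slot it is smaller. All other steps of the leader are copied. This completes the induction. Finally, we realise the source with state $q_f$.

**Choosing intervals and reservations.** Choose $\eta>0$ such that any two distinct timestamps on the same location in the constructed run differ by more than $3\eta$. Give each non-initial message at $t$ the interval $(t-\eta,t]$. All additions to the memory are then legal.

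At the end of each of its contexts, the leader reserves $(t,t+\eta]$ after every message in the memory, where $t$ is the timestamp of that message. It cancels these reservations at the start of its next context. They do not meet the interval of any message of the run.

To certify from the capped memory, the leader first cancels its reservations and then follows the certification constructed above, with the new timestamps relocated as follows. For each write at an unused timestamp $s$, let $t$ be the greatest timestamp below $s$ on that location in the memory at the end of the context. Move the writes with the same $t$, keeping their order, to pairwise separated intervals inside $(t,t+\eta)$. This preserves every comparison that the certification makes.

The resulting certification uses only the leader's own reservations and promises, the messages it writes itself, and messages present at the end of the context. It is therefore valid in the capped memory at that point, and also after every following contributor context until the leader runs again. The contributors have no promises or reservations, so they are always consistent.

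Hence every process is consistent at the end of every context. This proves that (2) implies (3). ∎
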